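\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\def\NN{\mathbb N}
\def\ZZ{\mathbb Z}
\def\RR{\mathbb R}
\def\BB{\mathbb B}
\def\HH{\mathcal H}
\def\Nc{\mathcal N_{\rm conv}}
\def\Ns{\mathcal N_{\rm sparse}}
\def\Nf{\mathcal N_{\rm full}}
\def\rA{\mathsf A}
\def\rZ{\mathsf Z}
\def\rI{\mathsf I}
\def\rT{\mathsf T}

\begin{document}
\title{Deep Convolutional Neural Networks Outperform Fully Connected Networks of Every Depth:\\ Sharp Bounds for Radial Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare deep convolutional neural networks (DCNNs) with ReLU networks whose depth, widths and weights are unrestricted. The DCNNs have one channel, filters of a fixed length and one bias per layer, and use neither downsampling nor fully connected layers. We determine the least number of parameters needed to approximate $|x|$, $|x|^2$ or the Gaussian on the unit ball of $\RR^d$ to accuracy $\epsilon$. Uniformly in $d$ and small $\epsilon$, its exact order is $d+\log(1/\epsilon)$ for DCNNs, $d\log(1/\epsilon)$ for networks with arbitrary sparse connections, and $d^2\log(1/\epsilon)$ for fully connected networks. The last two lower bounds hold for every nonconstant continuous radial function. We also prove that every ReLU network of size $W$ is computed exactly by a DCNN with $O(d+W)$ parameters. Thus convolution never costs more than a constant factor once the input is read, while replacing it can square the size of a sparse network and cube that of a fully connected one. These exponents are the largest possible. The same gaps occur at a constant mean square error, and hence in regression.
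\end{abstract}

\section{Introduction}

{\bf Deep convolutional neural networks} (DCNNs) replace the full connection matrices of a classical network by convolutions with short filters. They are universal \cite{ZhouU}, and with downsampling they can reproduce a fully connected network using a comparable number of parameters \cite{ZhouD}. The question behind their approximation theory is whether they can do better. Mao, Shi and Zhou \cite{MSZ} proved that on {\bf radial functions} they beat networks with one hidden layer. That comparison does not separate the effect of convolution from the effect of depth. Indeed, as noted in \cite[Section 3]{MSZ}, deep networks without convolutions achieve the same rate.

Our first aim is to prove that DCNNs outperform networks of \emph{every} depth. The competitor may choose its graph and its weights with full knowledge of the target. For the basic radial functions, Theorem \ref{thm:main} gives the exact order of complexity of convolutional, sparse and fully connected networks, jointly in the dimension and the accuracy.

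Our second aim is to find how large the advantage can be, and whether it can ever turn into a disadvantage. Theorem \ref{thm:compare} shows that radial functions exhibit the largest possible gap, and that a DCNN realizes any ReLU network at linear cost. Theorem \ref{thm:poly} shows that an advantage remains for composite functions $f\circ Q$ whose polynomial feature $Q$ has no symmetry.

Our third aim is to carry the separation over to learning. Theorem \ref{thm:mean} establishes it at a constant mean square error, and a standard generalization analysis then gives a separation in regression.

We now describe the three kinds of networks. Let $\sigma(u)=\max\{u,0\}$ act componentwise. A {\bf fully connected network} with widths $d_0=d,d_1,\ldots,d_L$ is given by $h^{(0)}(x)=x$ and
\begin{equation}\label{eq:full}
h^{(j)}(x)=\sigma\big(F^{(j)}h^{(j-1)}(x)-b^{(j)}\big),\qquad j=1,\ldots,L,
\end{equation}
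with $F^{(j)}\in\RR^{d_j\times d_{j-1}}$ and $b^{(j)}\in\RR^{d_j}$. Its output is an affine function of $h^{(L)}(x)$. With $d_{L+1}=1$, it has $\sum_{j=1}^{L+1}d_j(d_{j-1}+1)$ parameters. A stronger competitor may connect its units freely and pays only for nonzero weights.

\begin{definition}\label{def:sparse}
A {\bf ReLU network} on $\RR^d$ is a list of nodes $z_1=x_1,\ldots,z_d=x_d$ and
\begin{equation}\label{eq:node}
z_k=\varphi_k\Big(\sum_{l<k}a_{kl}z_l+b_k\Big),\qquad k=d+1,\ldots,m,
\end{equation}
where each $\varphi_k$ is $\sigma$ or the identity. Its output is $z_m$. Its {\bf neurons} are the nodes with $\varphi_k=\sigma$. Its {\bf size} is $m-d$ plus the number of nonzero weights $a_{kl}$.
\end{definition}

This includes fully connected, sparse, locally connected and residual networks. On the convolutional side we use a very restricted model. Fix a filter length $s\ge2$. For a filter $w$ supported in $\{0,\ldots,s\}$ and $v\in\RR^D$, define $T^wv\in\RR^{D+s}$ by $(T^wv)_i=\sum_{k=1}^Dw_{i-k}v_k$.

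\begin{definition}\label{def:dcnn}
A DCNN of depth $J$ is given by $h^{(0)}(x)=x$ and
\begin{equation}\label{eq:dcnn}
h^{(j)}(x)=\sigma\big(T^{w^{(j)}}h^{(j-1)}(x)-b_j{\bf 1}\big)\in\RR^{d+js},\qquad j=1,\ldots,J,
\end{equation}
where the filters $w^{(j)}$ are supported in $\{0,\ldots,s\}$, $b_j\in\RR$, and ${\bf 1}$ is the vector of ones. The hypothesis space $\HH_J$ consists of all functions $c\,(h^{(J)}(x))_i+c_0$ on $[-1,1]^d$, with $c,c_0\in\RR$ and $1\le i\le d+Js$. The number of parameters is $(s+2)J+2$.
\end{definition}

These are the convolutional layers of \cite{ZhouU,MSZ}, with the bias vectors further restricted to be constant. The output reads a single neuron. Appending an identity layer shows that $\HH_J\subseteq\HH_{J+1}$.

The proofs rest on three ideas. First, a few large constant entries placed among the data let one channel with a constant bias act as several channels with arbitrary biases. Second, the values of a sparse network can be moved past each other on a schedule that needs only a bounded number of layers per weight. Third, a network that approximates a radial function must cut the ball into very many convex cells, and a fully connected network must do so before its width drops to $d/2$.

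\section{Main Results}

Let $\BB$ be the closed Euclidean unit ball of $\RR^d$, $d\ge2$. For $F\in C(\BB)$ and $\epsilon>0$, consider the networks whose output $g$ satisfies $\|F-g\|_{C(\BB)}\le\epsilon$. We denote by $\Nc(F,\epsilon)$ the least number of parameters of such a DCNN, by $\Ns(F,\epsilon)$ the least size of such a ReLU network, and by $\Nf(F,\epsilon)$ the least number of parameters of such a fully connected network. We use the last two symbols also for a univariate function on a compact interval. Clearly $\Ns\le\Nf$.

Throughout, $\log$ has base $2$. The positive constants $c,C$ in estimates, and those implied by $O(\cdot)$ and $\asymp$, depend at most on $s$. Further dependence is shown by subscripts. The proofs are in Sections \ref{sec:construct}--\ref{sec:learn}.

\subsection{Exact complexity of radial functions}

\begin{theorem}\label{thm:main}
There is an absolute constant $\epsilon_0>0$ with the following property. Let $F(x)$ be $|x|$, $|x|^2$ or $e^{-|x|^2}$. Then for all $d\ge2$ and $0<\epsilon\le\epsilon_0$,
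$$
\Nc(F,\epsilon)\asymp d+\log\frac1\epsilon,\qquad
\Ns(F,\epsilon)\asymp d\log\frac1\epsilon,\qquad
\Nf(F,\epsilon)\asymp d^2\log\frac1\epsilon .
$$
\end{theorem}

In terms of rates, a DCNN with $N\ge Cd$ parameters achieves the error $2^{-cN}$, with an exponent free of the dimension. Without shared weights the exponent is of order at most $N/d$, and with full connections at most $N/d^2$, whatever the depth. The same three costs appear for general radial functions.

\begin{theorem}\label{thm:radial}
Let $f\in C[0,1]$ be nonconstant and $F(x)=f(|x|)$.

{\rm (a)} There is $c_f>0$ such that, for all $d\ge2$ and $\epsilon>0$, every ReLU network approximating $F$ on $\BB$ within $\epsilon$ has at least $\frac{d-1}2\log\frac{c_f}\epsilon$ neurons, and
$$\Nf(F,\epsilon)\ge\frac{d^2}{16}\log\frac{c_f}\epsilon .$$

{\rm (b)} If $f\in C^{0,\alpha}[0,1]$ with $0<\alpha\le1$, then for all $d\ge2$ and $0<\epsilon\le1/2$,
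\begin{align*}
\Nc(F,2\epsilon)&\le C_{f,\alpha}\big(d+\log(1/\epsilon)+\Ns(f,\epsilon)\big),\\
\Ns(F,2\epsilon)&\le C_{f,\alpha}\big(d\log(1/\epsilon)+\Ns(f,\epsilon)\big),\\
\Nf(F,2\epsilon)&\le C_{f,\alpha}\big(d^2\log(1/\epsilon)+\Nf(f,\epsilon)\big).
\end{align*}
\end{theorem}

Restriction to a coordinate axis gives $\Ns(F,\epsilon)\ge\Ns(f,\epsilon)$, and likewise for $\Nf$. So both terms in each of the last two bounds are necessary.

\subsection{The largest possible advantage of convolutions}

\begin{theorem}\label{thm:compare}
{\rm (a)} The output of every ReLU network of size $W$, restricted to $[-1,1]^d$, belongs to $\HH_J$ for some $J\le C(d+W)$.

{\rm (b)} Every function in $\HH_J$ is the output of a ReLU network of size at most $CJ^2$, and of a fully connected network with at most $C(J^3+dJ)$ parameters.

Consequently, for every target $F\in C(\BB)$ and every accuracy,
\begin{equation}\label{eq:compare}
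\Nc\le C(d+\Ns),\qquad \Ns\le C\Nc^2,\qquad \Nf\le C(\Nc^3+d\Nc).
\end{equation}
\end{theorem}

By part (a), every approximation rate for ReLU networks on a cube that is stated in terms of size holds for DCNNs. For the Gaussian at accuracy $2^{-d}$, Theorem \ref{thm:main} gives the orders $d$, $d^2$ and $d^3$. Hence the exponents $2$ and $3$ in \eqref{eq:compare} cannot be lowered.

The gap is wider for images. When the input is an $n\times n$ array, so that $d=n^2$, define a two-dimensional DCNN as in Definition \ref{def:dcnn} with filters supported in $\{0,\ldots,s\}^2$. It still has one channel and one bias per layer.

\begin{corollary}\label{cor:image}
For $F$ and $\epsilon$ as in Theorem \ref{thm:main} and $n\ge2$, the least number of parameters of a two-dimensional DCNN approximating $F$ within $\epsilon$ has order $n+\log(1/\epsilon)$. At $\epsilon=2^{-n}$ and for large $n$, the convolutional, sparse and fully connected complexities therefore have orders $n$, $n^3$ and $n^5$.
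\end{corollary}

\subsection{Composite functions with polynomial features}

\begin{theorem}\label{thm:poly}
Let $Q$ be a polynomial on $\RR^d$ of degree $q\ge2$, let $I=Q(\BB)$, and let $r$ be the maximal rank of the Hessian of $Q$. If $f\in C^{0,\alpha}(I)$ with $0<\alpha\le1$, then for $0<\epsilon\le1/2$,
\begin{equation}\label{eq:polyup}
\Nc(f\circ Q,2\epsilon)\le C\Big(\frac{\log q}\alpha\log\frac1\epsilon+\Ns(f,\epsilon)\Big)+C_{f,\alpha,Q}.
\end{equation}
If $f\in C^2(I)$ is nonconstant and $r\ge2$, then for $\epsilon>0$,
\begin{equation}\label{eq:polylow}
\Ns(f\circ Q,\epsilon)\ge\frac{r-1}4\log\frac{c_{f,Q}}\epsilon .
\end{equation}
\end{theorem}

The dimension enters \eqref{eq:polyup} only through the additive constant. For example, let $Q$ be any nondegenerate quadratic form and $f$ the identity. As $\epsilon\to0$, a DCNN needs $O(1)$ parameters per bit of accuracy, while a ReLU network needs at least $(d-1)/4$.

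\subsection{Separation at a constant error and in regression}

Let $\tau(u)=1-|2u-1|$, let $\tau^{\circ k}$ be its $k$-th iterate, and put
$$F_k(x)=\tau^{\circ k}(|x|^2)\in[0,1],\qquad x\in\BB.$$
Let $\mu$ be the uniform probability measure on $\BB$ and $\|\cdot\|_\mu$ the norm of $L^2(\mu)$.

\begin{theorem}\label{thm:mean}
For $k\in\NN$ and $0<\epsilon\le1/2$ we have $\Nc(F_k,\epsilon)\le C(d+k+\log(1/\epsilon))$. On the other hand, the output $g$ of any ReLU network with $U$ neurons satisfies
\begin{equation}\label{eq:meansparse}
\|F_k-g\|_\mu^2\ge\tfrac1{12}-8d\,2^{U/d-k/2},
\end{equation}
and the output $g$ of any fully connected network with $N$ parameters satisfies
\begin{equation}\label{eq:meanfull}
\|F_k-g\|_\mu^2\ge\tfrac1{12}-8d\,2^{4N/d^2-k/2}.
\end{equation}
\end{theorem}

Now let $D=\{(x_i,y_i)\}_{i=1}^m$, $m\ge2$, be an independent sample from a probability measure $\rho$ on $\BB\times[-1,1]$ with marginal $\mu$ and regression function $f_\rho(x)=\mathbb E[y\mid x]$. Let $\HH_{J,R}$ be the compact subset of $\HH_J$ obtained with all parameters in $[-R,R]$. Empirical risk minimization gives
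$$f_{D,J,R}\in\arg\min_{g\in\HH_{J,R}}\frac1m\sum_{i=1}^m(g(x_i)-y_i)^2 .$$
Write $\pi_1$ for the truncation of function values to $[-1,1]$.

\begin{corollary}\label{cor:learn}
Suppose $f_\rho=F_d$. There are $J\le Cd$ and $R_d>0$ such that for $R\ge R_d$,
$$\mathbb E\,\|\pi_1f_{D,J,R}-f_\rho\|_\mu^2\le\frac{Cd^2\log d\,\log m}m+2\cdot4^{-d}.$$
Any algorithm that returns a ReLU network with at most $d^2/4$ neurons, or a fully connected network with at most $d^3/16$ parameters, has squared error at least $\frac1{12}-8d\,2^{-d/4}$ for every sample of every size.
\end{corollary}

\section{Comparisons and Discussion}

Most comparisons between convolutional and fully connected networks are simulation results. The simulations in \cite{ZhouD,HLLZ} use one channel, but they need downsampling and nonconstant bias vectors, and their depth is proportional to the full count $\sum_jd_jd_{j-1}$. Those in \cite{PV,OS} use several channels, together with full-size filters or residual blocks. Approximation and learning rates in a fixed dimension have been derived along these lines; see \cite{YFZ} and its references. Theorem \ref{thm:compare}(a) needs none of these additions, applies to any graph, and charges only for nonzero weights.

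Separations from deep networks are known for sample complexity \cite{LZA,WW}. Their lower bounds use a symmetry of the training algorithm, and do not limit what the competing networks can represent. The target of Wang and Wu \cite{WW} is built from sums of squares, and their network, which has several channels and downsampling, processes all coordinates with shared weights. We use the same parallelism. Sharing parameters across layers is a different mechanism, studied in \cite{ZLZ}. To our knowledge, Theorems \ref{thm:main} and \ref{thm:compare} are the first to determine the gap in approximation power between DCNNs and ReLU networks of unrestricted depth.

The closest precedent for the order $d\log(1/\epsilon)$ is the work of Ben-Tal and Nemirovski \cite{BTN}, who proved that it is the optimal size of a lifted polyhedral approximation of the Euclidean ball. Our sparse upper bound for $|x|$ is their folding construction; folding was applied to ReLU networks in \cite{MS}. Our neuron count is an analogue of their lower bound for level sets that need not be convex. Counting affine pieces along a line is a standard tool \cite{Tel,Yar,SS}, and the functions $\tau^{\circ k}$ come from \cite{Tel}. That narrow layers restrict a network is known from \cite{HS,STR}. An elementary argument about the first layer already gives $\Nf\ge d^2$ for radial functions at small $\epsilon$. Theorem \ref{thm:radial} shows that a cost of this order is paid for every further bit of accuracy.

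In the construction we use Zhou's factorization of filters \cite{ZhouU}, Yarotsky's approximation of the square \cite{Yar}, and the idea of a systolic array \cite{Kung}. Zero padding is also used as a source of positional information in \cite{HK}.

Theorem \ref{thm:mean} has a consequence apart from convolutions. For efficiently computable functions with polynomial Lipschitz constant, Vardi, Reichman, Pitassi and Shamir \cite{VRPS} proved lower bounds of order $d/\log d$ neurons in $L^2$ and $d$ neurons in $L^\infty$. With $k=\lceil6\log d\rceil$, the function $F_k$ is efficiently computable and $4d^6$-Lipschitz, and \eqref{eq:meansparse} shows that $d\log d$ neurons leave a squared error of at least $\frac1{12}-\frac8d$. This is a superlinear bound at every depth.

Our results have limits. The quadratic gap against \emph{sparse} networks uses an exponentially small error or an exponentially large Lipschitz constant. When both are polynomial in $d$, our gap is a factor $\log d$. By \cite{VRPS}, an $L^2$ lower bound beyond order $d\log^2d$ for such an efficiently computable target would settle a long-standing problem on threshold circuits. We do not know whether $\Ns/\Nc$ can be unbounded in a fixed dimension. Finally, we count parameters rather than arithmetic operations, the constants are not optimized, the lower bounds use the piecewise linearity of $\sigma$, and we do not analyse gradient descent.

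\section{Constructing the Convolutional Networks}\label{sec:construct}

In this section $x\in[-1,1]^d$, and we set $x_i=0$ for $i>d$. We work with sequences on $\ZZ$. The symbol $*$ denotes convolution and $\delta_a$ is the sequence equal to $1$ at the site $a$ and $0$ elsewhere.

\subsection{Realizing long filters}

A {\bf block} of length $\ell\in\NN$ is a map $h\mapsto\sigma(w*h-b)$, where $b\ge0$ is a scalar and $w$ is supported in a set of $\ell+1$ consecutive integers. For $0<\eta\le1$ put
$$h_\eta(x)=\sum_{i=1}^{d+s}(1+\eta x_i)\delta_i .$$

\begin{lemma}\label{lem:block}
Let $\Phi$ be a composition of blocks of total length $L$. For every $i\in\ZZ$, the function $x\mapsto(\Phi h_\eta(x))_i$ belongs to $\HH_{3L+1}$.
\end{lemma}

\begin{proof}
Translating a filter only translates the final sequence. So we may assume that a block of length $\ell$ has its filter supported in $\{0,\ldots,\ell\}$. Factoring the polynomial $\sum_aw_az^a$ over $\RR$ gives $w=v_\ell*\cdots*v_1$ with each $v_r$ supported in $\{0,1,2\}$, where constant factors are allowed.

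Let $y_0$ be the input of the block and $y_r=v_r*y_{r-1}$. Put $\beta_0=0$ and $\beta_\ell=-b$. For $0<r<\ell$ choose $\beta_r\ge\sup_x\|y_r\|_\infty$. The layer on $\ZZ$ with filter $v_r$ and scalar bias $\beta_{r-1}\sum_a(v_r)_a-\beta_r$ maps $y_{r-1}+\beta_{r-1}$ to $\sigma(y_r+\beta_r)$. This equals $y_r+\beta_r$ for $r<\ell$, and the output of the block for $r=\ell$. Thus $\Phi h_\eta$ is computed on $\ZZ$ by $L$ layers with filters supported in $\{0,1,2\}$.

It remains to pass to finite vectors. Since $b\ge0$ in each block, $\Phi h_\eta$ is supported in $[1,d+s+L]$, and we may assume that $i$ lies there. Begin the DCNN with the filter $\eta\delta_0$ and bias $-1$, which produces the entries $1,\ldots,d+s$ of $h_\eta$. Continue with $2L$ layers with filter $\delta_1$ and bias $0$. The resulting vector has length at least $d+s+4L$, and its entry $2L+a$ equals $(h_\eta)_a$ for $i-2L\le a\le i$. Now apply the $L$ layers found above. By induction, after $r$ of them the entry $2L+a$ agrees with the site $a$ of the computation on $\ZZ$ whenever $i-2L+2r\le a\le i$. Taking $r=L$ proves the lemma.
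\end{proof}

\subsection{Producing arbitrary biases from a constant one}

We place among the data a periodic train of large constants, which we call markers. Additional filter entries copy the markers to prescribed sites, and a large bias erases all other sites.

\begin{lemma}\label{lem:marker}
Let $P\in\NN$, $p\in\ZZ$, and let $\Lambda\subset P\ZZ$ and $D,S\subset\ZZ$ be finite and nonempty. Assume that the elements of $S$ are distinct modulo $P$ and
\begin{equation}\label{eq:sep}
(D-p)\cap(S-S+P\ZZ)=\emptyset .
\end{equation}
Let $u$ be finitely supported in $S-D+P\ZZ$, let $\beta\in\RR^S$, $Y>0$ and $M\ge2|S|Y$. Then there is a block, with filter supported in ${\rm supp}\,u\cup(S-p)$, having the following property. For every $y$ supported in $D+\Lambda$ with $\|y\|_\infty\le Y$, it maps $y+M\sum_{\lambda\in\Lambda}\delta_{p+\lambda}$ to
$$\sum_{a\in S}\sum_{\lambda\in\Lambda}\sigma\big((u*y)_{a+\lambda}+\beta_a\big)\,\delta_{a+\lambda}.$$
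\end{lemma}

\begin{proof}
Take the filter $u+v$ and the bias $b$, where
$$b=2\|u\|_1(Y+M)+\|\beta\|_\infty,\qquad v=\frac1M\sum_{a\in S}(b+\beta_a)\delta_{a-p}.$$
With $e=\sum_{\lambda\in\Lambda}\delta_{p+\lambda}$ we have
$$(u+v)*(y+Me)=u*y+Mu*e+v*y+Mv*e .$$
The last term equals $b+\beta_a$ at $a+\lambda$ and vanishes outside $S+\Lambda$. The two middle terms are supported in $S\pm(D-p)+P\ZZ$, so by \eqref{eq:sep} they vanish on $S+\Lambda$. This gives the stated values on $S+\Lambda$. At any other site the sum is at most
$$\|u\|_1(Y+M)+\frac{|S|Y}M(b+\|\beta\|_\infty)\le\|u\|_1(Y+M)+\frac{b+\|\beta\|_\infty}2=b,$$
so the output is zero there.
\end{proof}

\subsection{Running parallel programs in one channel}

Consider an array of cells $1,\ldots,n$, each with four real registers $\rA,\rZ,\rI,\rT$. Initially $\rA=x_i$ in cell $i$, and the other registers are zero. An {\bf instruction} chooses one register and replaces it, in all cells at once, in one of three ways:
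\begin{itemize}
\item by $\lambda$, an affine function of the four registers of the cell, with coefficients that do not depend on the cell;
\item by $\sigma(\lambda)$, for such a function $\lambda$;
\item by the same register of the left neighbour, with $0$ entering cell $1$ (a shift).
\end{itemize}

\begin{lemma}\label{lem:array}
Let $n\ge d+s$ be a power of two. After any sequence of $T$ instructions, the content of any register of any cell, as a function of $x$, belongs to $\HH_J$ for some $J\le C(n+T)$.
\end{lemma}

\begin{proof}
Store each register as its positive and negative parts. Cell $j+1$ then has a state $y_j\in[0,\infty)^8$, and each instruction takes the form
\begin{equation}\label{eq:step}
y_j\leftarrow\sigma(Gy_j+Hy_{j-1}+\gamma),\qquad j=0,\ldots,n-1,\quad y_{-1}=0,
\end{equation}
with $G,H\in\RR^{8\times8}$ and $\gamma\in\RR^8$. By adding a first instruction $\rA\leftarrow\rA-2$, we may start from $y_j=(x_{j+1}+2,0,\ldots,0)$. By a last instruction we add a constant to the requested register to make it nonnegative; the output bias $c_0$ will remove this constant. Let $Y\ge3$ bound all entries of all states for all $x$, and put $M=2(n+9)Y$.

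For $m=n,n/2,\ldots,1$ define
$$g_m=\sum_{j=0}^{n/m-1}\Big(M\delta_{81mj+2m}+\sum_{a=0}^{m-1}(x_{mj+a+1}+2)\,\delta_{81mj+a}\Big).$$
In $g_m$ the data lie in groups of $m$, with one marker for each group.

\emph{Step 1: creating a marker.} Let $\eta=1/(M+2)$ and $t=2n-d-s-1$. Apply to $h_\eta$ the block with filter
$$(M+2)\delta_{-1}+2M(\delta_{t+1}-\delta_t)$$
and bias $M$. Its length is at most $2n$. The first term of the filter contributes $M+2+x_{a+1}$ at the sites $0\le a<d+s$. The second contributes $2M((h_\eta)_{i-1}-(h_\eta)_i)$ at the sites $t+i$, $1\le i\le d+s+1$. These sites are all at least $d+s$. The latter contribution is $2M$ at the site $2n$ and at most $4M\eta<M$ elsewhere. So the output is $g_n$, except that its entries at $d+s,\ldots,n-1$ are $0$ instead of $2$.

\emph{Step 2: spreading the data.} To pass from $g_{2m}$ to $g_m$, apply Lemma \ref{lem:marker} with $P=162m$, $\Lambda=\{jP:0\le j<n/(2m)\}$, and
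\begin{gather*}
D=\{0,\ldots,2m-1\},\qquad p=4m,\qquad u=\delta_0+\delta_{80m},\\
S=\{0,\ldots,m-1,\,2m\}+\{0,81m\}.
\end{gather*}
Condition \eqref{eq:sep} holds because $D-p\subset[-4m,-2m)$ and $S-S+P\ZZ\subset[-2m,2m]+81m\ZZ$. Also $0$ and $80m=81m-m$ lie in $S-D$, and $|S|\le n+2$.

Within one period, $u*y$ consists of two copies of the group, on $[0,2m)$ and on $[80m,82m)$. The set $S$ retains the first half of the first copy and the second half of the second. At the sites $2m$ and $83m$ the sequence $u*y$ vanishes. We take $\beta=M$ at these two sites and $\beta=0$ elsewhere, and obtain $g_m$. In the first application there is only one period, and we repair the missing entries of Step 1 by taking $\beta=2$ at their new sites. The filter is supported in $[-4m,80m]$, so all these blocks together have length at most $84n$.

\emph{Step 3: executing instructions.} We alternate between two layouts, $\{0,1,\ldots,8\}$ and $\{0,9,\ldots,72\}$. Enumerate each as $a_0,\ldots,a_8$, with $a_0=2$ and $a_1=0$ for the first. In either layout, encode the state of the array by
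$$\sum_{j=0}^{n-1}\Big(M\delta_{81j+a_0}+\sum_{l=1}^8(y_j)_l\,\delta_{81j+a_l}\Big).$$
Then $g_1$ encodes the initial state. Let $(a_l)$ be the current layout and $(a'_r)$ the other one. The $81$ differences $a'_r-a_l$, $0\le r,l\le8$, are $81$ consecutive integers, and so are distinct modulo $81$.

Apply Lemma \ref{lem:marker} with $P=81$, $\Lambda=\{81j:0\le j<n\}$, $p=a_0$, $D=\{a_1,\ldots,a_8\}$, $S=\{a'_0,\ldots,a'_8\}$ and
$$u=\sum_{r,l=1}^8\big(G_{rl}\,\delta_{a'_r-a_l}+H_{rl}\,\delta_{a'_r-a_l+81}\big).$$
If $a_l-a_0\equiv a'_r-a'_{r'}$, then $a'_r-a_l\equiv a'_{r'}-a_0$, which forces $l=0$. This verifies \eqref{eq:sep}. By the same distinctness, the value of $u*y$ at $81j+a'_r$ is $(Gy_j+Hy_{j-1})_r$ for $r\ge1$, and $0$ for $r=0$. With $\beta_{a'_0}=M$ and $\beta_{a'_r}=\gamma_r$, the block carries out \eqref{eq:step} and encodes the result in the other layout. Its length is at most $162$.

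The total length is at most $86n+162(T+2)$, and Lemma \ref{lem:block} completes the proof.
\end{proof}

\subsection{Realizing networks with arbitrary connections}

We begin every program by repeating $n$ times a shift of $\rI$ followed by $\rI\leftarrow\rI+1$. Afterwards $\rI=k$ in cell $k$, and $\rI$ is never changed again.

\begin{lemma}\label{lem:route}
Suppose that $\rA$ holds $z_k$ in cell $k$ for $k\le m$, and $0$ in the other cells. Let $z_{m+1},\ldots,z_{m'}$, where $m'\le n$, be defined from these values as in \eqref{eq:node}, with $E$ nonzero weights. Then after $O(m'+E)$ further instructions $\rA$ holds $z_k$ in cell $k$ for all $k\le m'$, and $0$ in the other cells.
\end{lemma}

\begin{proof}
We first show how to act on a single cell $k$. Let $\lambda$ be an affine function of $\rA$ and $\rZ$. At any point of a program, $|\lambda|$ is bounded by some $B$ in all cells and for all $x$. The two instructions
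$$\rT\leftarrow\sigma(\rI-k),\qquad \rT\leftarrow\sigma\big(\lambda-B(2\rT-\rI+k)\big)$$
give $\rT=\sigma(\lambda-B|\rI-k|)$. This is $\sigma(\lambda)$ in cell $k$ and $0$ in every other cell. So three instructions add $\pm\sigma(\lambda)$ to $\rA$ or to $\rZ$ in cell $k$ alone. Since $\lambda=\sigma(\lambda)-\sigma(-\lambda)$, six instructions add $\lambda$ there, provided $\lambda$ does not involve the register being changed.

Set $\rZ\leftarrow0$ and perform the following round for $t=2,3,\ldots,2m'$.
\begin{enumerate}
\item Shift $\rZ$.
\item For each nonzero $a_{kl}$ with $k+l=t$, add $a_{kl}\rZ$ to $\rA$ in cell $k$.
\item If $t=2k$ with $k>m$, add $b_k$ to $\rA$ in cell $k$. If in addition $\varphi_k=\sigma$, then add $\sigma(-\rA)$ to $\rA$ there, which replaces $\rA$ by $\sigma(\rA)$.
\item If $t=2k$, add $\rA$ to $\rZ$ in cell $k$.
\end{enumerate}
We claim that after round $t$ the register $\rZ$ of cell $k$ holds $z_{t-k}$ if $1\le t-k\le k$, and $0$ otherwise. This is true at the start, with $t=1$. Assume it for all earlier rounds. After the shift in round $t$, cell $k$ holds $z_{t-k}$ if $1\le t-k<k$, and $0$ otherwise. So the second operation adds $a_{kl}z_l$ to $\rA$ in cell $k$. Cell $k>m$ receives all its terms in the rounds $k+1,\ldots,2k-1$, and the third operation in round $2k$ makes $\rA=z_k$. For $k\le m$ this holds from the start. The fourth operation then puts $z_k$ into the empty register $\rZ$ of cell $k$, which proves the claim.

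After round $2k$ the register $\rA$ of cell $k$ is not changed. There are fewer than $2m'$ rounds, and each nonzero weight is used once.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compare}]
For (a), let $n$ be the least power of two with $n\ge d+s+W$, and apply Lemmas \ref{lem:route} and \ref{lem:array}. For (b), note that the output neuron depends on at most $1+s(J-j)$ entries of $h^{(j)}$, and each neuron has at most $s+1$ inputs. Keeping only these neurons gives a ReLU network of size $O(J^2)$. Regarded as fully connected, it has $J$ hidden layers of width $O(J)$, hence $O(J^3+dJ)$ parameters.
\end{proof}

\subsection{Extracting polynomial features}

Following \cite{Yar}, put
$$S_k(t)=|t|-\sum_{j=1}^k4^{-j}\tau^{\circ j}(|t|).$$
On $[-1,1]$ this is the piecewise linear interpolant of $t^2$ at the multiples of $2^{-k}$. Hence $S_k(0)=0$, and
\begin{equation}\label{eq:square}
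0\le S_k(t)\le1,\qquad |S_k(t)-t^2|\le4^{-k},\qquad |t|\le1 .
\end{equation}
The gain from shared weights is that $S_k$ can be applied to any number of values for the price of one.

\begin{lemma}\label{lem:feature}
Let $\ell_1,\ldots,\ell_m$ be affine functions on $\RR^d$ with $E$ nonzero coefficients in total. Let $\beta\in\RR^m$, let $k,\kappa\in\NN$, and let $\psi$ be the output of a univariate ReLU network of size $W$. Then
$$\psi\Big(\sum_{j=1}^m\beta_jS_k^{\circ\kappa}(\ell_j(x))\Big)\in\HH_J\qquad\hbox{for some }J\le C(d+m+E+\kappa k+W).$$
\end{lemma}

\begin{proof}
Let $n$ be the least power of two with $n\ge d+s+m+W$. By Lemma \ref{lem:route}, place $\ell_j(x)$ in the register $\rA$ of cell $d+j$. The instructions $\rT\leftarrow\sigma(\rA)$, $\rA\leftarrow2\rT-\rA$, $\rZ\leftarrow\rA$, followed for $j=1,\ldots,k$ by
$$\rT\leftarrow\sigma(2\rZ-1),\qquad \rZ\leftarrow2\rZ-2\rT,\qquad \rA\leftarrow\rA-4^{-j}\rZ,$$
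replace $\rA$ by $S_k(\rA)$ in all cells. Do this $\kappa$ times. In the cells beyond $d+m$ the register $\rA$ is still $0$. So Lemma \ref{lem:route} applies again, with the first $d+m$ cells as inputs, and computes the weighted sum and then $\psi$. Now use Lemma \ref{lem:array}.
\end{proof}

\subsection{Deriving the upper bounds}

We need a few small fully connected networks. Part (b) of the next lemma is the construction of \cite{BTN}. The square root in part (a) uses its hyperbolic analogue, in the spirit of \cite{Wal}.

\begin{lemma}\label{lem:small}
Let $0<\delta\le1/2$.

{\rm (a)} Each of $t^2$, $\sqrt t$ and $e^{-t}$ is approximated on $[0,1]$ within $\delta$ by a fully connected network of bounded width and depth $O(\log(1/\delta))$.

{\rm (b)} The function $|x|$ is approximated on $\BB$ within $\delta$ by a fully connected network with $O(d^2\log(1/\delta))$ parameters and size $O(d\log(1/\delta))$.

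All these approximants may be taken with values in $[0,1]$.
\end{lemma}

\begin{proof}
The identity, the absolute value, and the maximum and minimum of two numbers are each computed by one layer of bounded width. In particular, outputs can be truncated to $[0,1]$.

(a) For $t^2$ use $S_k$. For $\sqrt t$ start from $(a,b)=(1,t+\delta^2/4)$, so that $|\ln(a/b)|\le\theta:=\ln(4/\delta^2)$. At step $j=1,\ldots,k$ replace $(a,b)$ by
$$\big(e^{-\theta/2^{j+1}}\max\{a,b\},\ e^{\theta/2^{j+1}}\min\{a,b\}\big).$$
The product $ab$ is unchanged, and by induction $|\ln(a/b)|\le\theta/2^j$ after step $j$. At the end $a=e^\xi\sqrt{t+\delta^2/4}$ with $|\xi|\le\theta/2^{k+1}$. This is within $\delta$ of $\sqrt t$ for some $k=O(\log(1/\delta))$.

For $e^{-t}$ let $\phi(u)=\sigma(1-|u|)$. For a mesh size $h$ and a residue $c$ modulo $3$, put $E_c(t)=\sum_{i\equiv c}e^{-ih}\phi(t/h-i)$. The sum $E_0+E_1+E_2$ interpolates $e^{-t}$ linearly, with error at most $h^2$ on $[0,1]$. If $t=(i+u)h$ with $i\equiv c$ and $0\le u\le1$, then $E_c=e^{-ih}(1-u)$, $E_{c+1}=e^{-(i+1)h}u$ and $E_{c+2}=0$. Substituting these values shows that for every $c$,
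\begin{align*}
\sigma\big(E_c-e^hE_{c+1}-e^{-h}E_{c-1}\big)&=\sum_{i\equiv c}e^{-ih}\phi(2t/h-2i),\\
2\min\big\{e^{-h/2}E_c,\ e^{h/2}E_{c+1}\big\}&=\sum_{i\equiv c}e^{-(i+1/2)h}\phi(2t/h-2i-1).
\end{align*}
Each of the three functions for the mesh size $h/2$ is the sum of one function of each kind. So one layer of bounded width halves the mesh size. For $h=1$ the three functions are affine on $[0,1]$, and the claim follows.

(b) Given two numbers $a,b$, start from the vector $(|a|,|b|)$. At step $j$ rotate it clockwise by $\pi/2^{j+1}$ and replace its second coordinate by the absolute value. Its norm is unchanged, and its argument now lies in $[0,\pi/2^{j+1}]$. After $k$ steps the first coordinate is $\sqrt{a^2+b^2}$ times a factor in $[1-2\cdot4^{-k},1]$.

Pad $x$ with zeros until its length is a power of two. Combine the coordinates along a binary tree, using $k+l$ steps at level $l\ge1$. The relative error is at most $\sum_l2\cdot4^{-k-l}\le4^{-k}$. Level $l$ consists of $O(k+l)$ layers of width $O(d2^{-l})$, in which each neuron has a bounded number of inputs. Summing over $l$ gives $O(d^2k)$ parameters and size $O(dk)$.
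\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:radial}(b) and of the upper bounds in Theorems \ref{thm:main} and \ref{thm:mean}]
Let $\delta=\min\{1/2,(\epsilon/|f|_{C^{0,\alpha}})^{1/\alpha}\}$. Suppose a function with values in $[0,1]$ approximates $|x|$ within $\delta$. Its composition with an $\epsilon$-approximant of $f$ then approximates $F$ within $2\epsilon$. Lemma \ref{lem:small}(b) therefore gives the bounds for $\Ns$ and $\Nf$.

For the DCNN, choose $k=O(\log(d/\delta))$ with $d4^{-k}\le\delta^2/4$. By \eqref{eq:square}, the square root of $\min\{1,\sum_jS_k(x_j)\}$ is within $\delta/2$ of $|x|$ on $\BB$. Let $\psi$ take the minimum with $1$, then apply the approximant of $\sqrt t$ with accuracy $\delta/2$, and then that of $f$. Its size is $O(\log(1/\delta)+\Ns(f,\epsilon))$. Lemma \ref{lem:feature} with $\ell_j(x)=x_j$ and $\beta_j=\kappa=1$ gives the bound for $\Nc$.

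By Lemma \ref{lem:small}(a), the profiles $t$, $t^2$ and $e^{-t^2}$ satisfy $\Ns(f,\epsilon)\le\Nf(f,\epsilon)=O(\log(1/\epsilon))$. The upper bounds in Theorem \ref{thm:main} follow.

Finally, $\psi=\tau^{\circ k}$ has size $O(k)$ and is $2^k$-Lipschitz on $\RR$. So $\psi(\sum_jS_{k'}(x_j))$ is within $2^kd4^{-k'}$ of $F_k$. Lemma \ref{lem:feature} with $k'=O(k+\log(d/\epsilon))$ gives the upper bound in Theorem \ref{thm:mean}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:polyup}]
Let $\kappa=\lceil\log q\rceil$. The polynomials of degree at most $2^\kappa$ are spanned by the $2^\kappa$-th powers of affine functions. So $Q=\sum_{j=1}^m\beta_j\ell_j^{2^\kappa}$, where after scaling $|\ell_j|\le1$ on $\BB$. By \eqref{eq:square} and induction, $|S_k^{\circ\kappa}(t)-t^{2^\kappa}|\le(2^\kappa-1)4^{-k}$ for $|t|\le1$. Hence $\sum_j\beta_jS_k^{\circ\kappa}(\ell_j)$ is within $\delta:=\|\beta\|_12^\kappa4^{-k}$ of $Q$ on $\BB$. We have $|f|_{C^{0,\alpha}}\delta^\alpha\le\epsilon$ for some $k\le\frac1{2\alpha}\log\frac1\epsilon+C_{f,\alpha,Q}$. Let $\psi$ be the truncation to $I$ followed by an $\epsilon$-approximant of $f$, and apply Lemma \ref{lem:feature}.
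\end{proof}

\section{Depth Cannot Replace Convolutions}\label{sec:lower}

In this section we prove the lower bounds.

\subsection{Counting convex cells}

\begin{lemma}\label{lem:cells}
{\rm (a)} For a ReLU network with $U$ neurons, there is a partition of $\RR^d$ into at most $2^U$ convex sets on each of which all nodes are affine.

{\rm (b)} Let $g$ be the output of a fully connected network with $N$ parameters. There is a partition of $\RR^d$ into at most $2^{2N/d}$ convex sets $K$, each with a subspace $V_K$ of dimension $\lceil d/2\rceil$, such that $g$ is constant on every {\bf fibre} $K\cap(x+V_K)$.
\end{lemma}

\begin{proof}
(a) Go through the nodes in order. On each current set the argument of the next neuron is affine, and we split the set according to whether this argument is positive. The resulting sets are finite intersections of open or closed half-spaces.

(b) Let $j\le L+1$ be the first index with $d_j\le d/2$. It exists because $d_{L+1}=1$. Every neuron in the layers $1,\ldots,j-1$ carries more than $d/2$ parameters, so these layers have at most $2N/d$ neurons. Apply (a) to them. On each resulting set $K$, the output $g$ is a function of an affine map from $\RR^d$ to $\RR^{d_j}$. The kernel of its linear part has dimension at least $\lceil d/2\rceil$, and we choose $V_K$ inside it.
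\end{proof}

\subsection{Bounding the uniform error from below}

We use the following fact. For $\nu\ge2$, a subset of the unit sphere of $\RR^\nu$ with diameter at most $\gamma$ has normalized measure at most $\gamma^{\nu-1}$. This is trivial for $\gamma\ge1$. For $\gamma<1$ the set lies in a cap of angular radius $\theta<\pi/2$ with $\sin\theta\le\gamma$, and the substitution $\sin\phi=u\sin\theta$ gives
$$\int_0^\theta\sin^{\nu-2}\phi\,d\phi\le\sin^{\nu-1}\theta\int_0^1\frac{u^{\nu-2}\,du}{\sqrt{1-u^2}}=\sin^{\nu-1}\theta\int_0^{\pi/2}\sin^{\nu-2}\phi\,d\phi .$$

\begin{proof}[Proof of Theorem \ref{thm:radial}(a)]
Choose $0<a<b\le1$ with $\Delta:=|f(b)-f(a)|>0$. Put $c'=a^2\Delta/80$ and $c_f=c'/256$. We may assume $\epsilon<c_f$. Divide $[a,b]$ into $\lfloor\Delta/(5\epsilon)\rfloor\ge\Delta/(10\epsilon)$ equal intervals. One of them, $[r_0,r_1]$, satisfies
$$|f(r_1)-f(r_0)|\ge5\epsilon,\qquad r_1-r_0\le10\epsilon/\Delta .$$
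Let $t=(f(r_0)+f(r_1))/2$, let $\Sigma=\{x:r_0<|x|<r_1\}$, and put $\gamma=\sqrt{\epsilon/c'}<1$. If $x,x'$ lie in a convex subset of the shell $\Sigma$, then
\begin{equation}\label{eq:shell}
|x-x'|^2=2|x|^2+2|x'|^2-4\Big|\frac{x+x'}2\Big|^2\le4(r_1^2-r_0^2)\le\frac{80\epsilon}\Delta\le\gamma^2r_0^2 .
\end{equation}

Let $g$ be the output of a ReLU network with $U$ neurons and $\|F-g\|_{C(\BB)}\le\epsilon$. Then $g-t$ is positive on one boundary sphere of $\Sigma$ and negative on the other. So every ray from the origin meets $\Sigma\cap\{g=t\}$. For each set $K$ of Lemma \ref{lem:cells}(a), the set $K\cap\{g=t\}$ is convex and avoids both spheres. If it meets $\Sigma$, it therefore lies in $\Sigma$. The map $x\mapsto x/|x|$ is $r_0^{-1}$-Lipschitz on $\Sigma$, so by \eqref{eq:shell} the image of this set has diameter at most $\gamma$. These images cover the unit sphere. Hence $2^U\gamma^{d-1}\ge1$, which is
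$$U\ge\frac{d-1}2\log\frac{c'}\epsilon .$$
This proves the first bound. It also proves the second for $d=2,3$, since then $(d-1)/2\ge d^2/16$.

Now let $d\ge4$ and let $g$ come from a fully connected network with $N$ parameters. Take the partition of Lemma \ref{lem:cells}(b), and put $\nu=\lceil d/2\rceil\ge2$. Choose $r_*\in(r_0,r_1)$ with $f(r_*)=t$. Suppose a fibre contains a point of norm $r_*$. The constant value of $g$ on it is then within $\epsilon$ of $t$, whereas $|g-t|\ge3\epsilon/2$ on the boundary of $\Sigma$. So the fibre lies in $\Sigma$ and has diameter at most $\gamma r_0$.

Fix $K$. A uniform random point of the sphere of radius $r_*$ can be written as
$$X=r_*(y\cos\phi+z\sin\phi).$$
Here $y,z,\phi$ are independent, $y$ and $z$ are uniform on the unit spheres of $V_K^\perp$ and $V_K$, and $\phi\in[0,\pi/2]$ has density proportional to $\sin^{\nu-1}\phi\cos^{d-\nu-1}\phi$. For fixed $y$ and $\phi$, all points $X\in K$ lie in one fibre. The corresponding $z$ thus form a set of diameter at most $\gamma/\sin\phi$. Therefore
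$$
{\rm Prob}\{X\in K\}\le\gamma^{\nu-1}\frac{\int_0^{\pi/2}\cos^{d-\nu-1}\phi\,d\phi}{\int_0^{\pi/2}\sin^{\nu-1}\phi\cos^{d-\nu-1}\phi\,d\phi}
\le\gamma^{\nu-1}\frac{\pi/2}{(\pi/6)2^{2-d}}\le2^d\gamma^{d/4}.
$$
We restricted the lower integral to $[\pi/6,\pi/3]$ and used $\nu-1\ge d/4$. Summing over $K$ gives $1\le2^{2N/d}(256\epsilon/c')^{d/8}$, that is, $N\ge\frac{d^2}{16}\log(c_f/\epsilon)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
For $\Ns$ and $\Nf$, use Theorem \ref{thm:radial}(a) and take $\epsilon_0\le c_f^2$ for each of the three profiles.

Let $g\in\HH_J$ approximate $F$ within $\epsilon\le1/4$. It depends on at most $sJ+1$ coordinates. Since $F$ varies by more than $1/2$ along each axis, we get $sJ+1\ge d$. Next consider the segment $\{(1/2,t,0,\ldots,0):0\le t\le1/2\}$. On it the second derivative of $F$ in $t$ is bounded away from zero by an absolute constant. So each interval on which $g$ is affine has length $O(\sqrt\epsilon)$. If all entries of a layer have at most $p$ affine pieces on the segment, those of the next layer have at most $2(s+1)p$. Hence $(2s+2)^J\ge c\epsilon^{-1/2}$. The two estimates give $J\ge c(d+\log(1/\epsilon))$ when $\epsilon_0$ is a small enough absolute constant.
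\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:image}]
The argument just given yields $sJ+1\ge n$ and $(2(s+1)^2)^J\ge c\epsilon^{-1/2}$, which is the lower bound.

For the upper bound, filters supported in $\{0\}\times\{0,\ldots,s\}$ run the same one-dimensional DCNN on each of the $n$ input rows separately. Take $k=O(\log(n/\epsilon))$ and $\psi$ as in the proof of Theorem \ref{thm:radial}(b). By Lemma \ref{lem:feature}, after $J_1=O(n+k)$ such layers there is a column whose first $n$ entries $v_i$ satisfy $cv_i+c_0=\sum_jS_k(x_{ij})$, for some fixed $c,c_0\in\RR$. This column has $n+sJ_1$ entries, all bounded. Filters supported in $\{0,\ldots,s\}\times\{0\}$ now act on each column separately. By Theorem \ref{thm:compare}(a), with the first filter rescaled to account for the range of the entries, $O(n+\log(1/\epsilon))$ such layers compute $\psi(\sum_{i\le n}(cv_i+c_0))$. This is the required approximant.
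\end{proof}

\begin{proof}[Proof of \eqref{eq:polylow}]
The Hessian of $Q$ has rank $r$ on an open dense set, and $f'\circ Q\ne0$ on a nonempty open subset of $\BB$. Choose an interior point $x_0$ of $\BB$ in both sets. The Hessian of $F=f\circ Q$ is $f'(Q)\nabla^2Q+f''(Q)\nabla Q\nabla Q^T$, so at $x_0$ it has rank at least $r-1$. It is therefore definite on a subspace $V$ of dimension $\nu\ge(r-1)/2$.

On a small ball $B'\subset\BB\cap(x_0+V)$, the second derivatives of $F$ in all unit directions of $V$ have absolute value at least some $\lambda>0$. Suppose $g$ approximates $F$ within $\epsilon$ and is affine on a segment $[x,x']\subset B'$. Then
$$\tfrac\lambda4|x-x'|^2\le\big|F(x)+F(x')-2F\big(\tfrac{x+x'}2\big)\big|\le4\epsilon .$$
So each set of Lemma \ref{lem:cells}(a) meets $B'$ in a set of diameter at most $4\sqrt{\epsilon/\lambda}$. Comparing $\nu$-dimensional volumes gives $2^U\ge(c_{f,Q}/\epsilon)^{\nu/2}$. This completes the proof of Theorem \ref{thm:poly}.
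\end{proof}

\subsection{Bounding the mean square error from below}

Let $\omega_\nu$ be the volume of the unit ball of $\RR^\nu$, with $\omega_0=1$, and put $p=2^{1-k}$. We first show that an affine function cannot follow $F_k$ on any convex set that is not tiny.

\begin{lemma}\label{lem:osc}
Let $\Omega\subseteq\BB$ be a convex set of dimension $\nu\ge1$ with $\nu$-dimensional volume $v$. For every affine function $g$,
$$\int_\Omega(F_k-g)^2\ge\frac v{12}-4\sqrt p\;\nu\,\omega_\nu^{1/\nu}v^{1-1/\nu}.$$
\end{lemma}

\begin{proof}
Let $\chi$ be continuous and $p$-periodic, with mean zero and $|\chi|\le1/2$. Its integral over any interval is at most $p/4$ in absolute value. We claim that for every interval $I$ and every $a\in\RR$,
\begin{equation}\label{eq:osc}
\Big|\int_I\chi(a+u^2)\,du\Big|\le\sqrt p .
\end{equation}
The part of $I$ where $|u|\le\sqrt p/2$ contributes at most $\sqrt p/2$. On each of the other two parts substitute $t=u^2$. The weight $1/(2\sqrt t)$ is decreasing and at most $p^{-1/2}$, so by the second mean value theorem each part contributes at most $\sqrt p/4$. This proves \eqref{eq:osc}.

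On $[0,1]$ the function $\tau^{\circ k}-1/2$ agrees with a $p$-periodic triangular wave $\psi$. Both $\psi$ and $\psi^2-1/12$ satisfy the assumptions on $\chi$. A segment in $\BB$ can be parametrized by arc length $u\in I$ so that $|x|^2=a+u^2$. Let $\lambda$ be the orthogonal projection in $L^2(I)$ of $\psi(a+u^2)$ onto the affine functions. The maximum of an affine function's modulus on an interval is at most twice its root mean square, so $|\lambda|\le1$ on $I$. Integration by parts and \eqref{eq:osc} give
$$\int_I\lambda^2=\int_I\lambda(u)\psi(a+u^2)\,du\le3\sqrt p .$$
Using \eqref{eq:osc} once more, we find on this segment that
\begin{equation}\label{eq:chord}
\int_I(F_k-g)^2\ge\int_I\psi(a+u^2)^2\,du-\int_I\lambda^2\ge\frac{|I|}{12}-4\sqrt p .
\end{equation}

We may assume that $\Omega$ is closed. Let $\Delta$ be its diameter, and integrate \eqref{eq:chord} over the chords parallel to a longest chord. The result is $\int_\Omega(F_k-g)^2\ge v/12-4\sqrt p\,A$, where $A$ is the $(\nu-1)$-dimensional volume of the projection of $\Omega$ along these chords ($A=1$ if $\nu=1$). The chord length is a nonnegative concave function on the projection, with maximum $\Delta$. The region under its graph contains a cone of height $\Delta$ over the projection, so $v\ge A\Delta/\nu$. Also $v\le\omega_\nu\Delta^\nu$. Hence $A\le\nu\,\omega_\nu^{1/\nu}v^{1-1/\nu}$.
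\end{proof}

\begin{proof}[Proof of \eqref{eq:meansparse} and \eqref{eq:meanfull}]
Suppose $\RR^d$ is partitioned into at most $M$ convex sets $K$, with $\nu$-dimensional subspaces $V_K$ such that $g$ is affine on every fibre. For $y\in V_K^\perp\cap\BB$ let $v_K(y)$ be the $\nu$-dimensional volume of $\BB\cap K\cap(y+V_K)$. Then $\sum_K\int v_K(y)\,dy=\omega_d$, and H\"older's inequality gives
$$\sum_K\int_{\{v_K>0\}}v_K(y)^{1-1/\nu}\,dy\le\omega_d^{1-1/\nu}(M\omega_{d-\nu})^{1/\nu}.$$
The product of the unit balls of $\RR^\nu$ and $\RR^{d-\nu}$ lies in $\sqrt2\,\BB$, so $\omega_\nu\omega_{d-\nu}\le2^{d/2}\omega_d$. Apply Lemma \ref{lem:osc} to the part in $\BB$ of each fibre with $v_K(y)>0$, integrate over $y$, sum over $K$, and divide by $\omega_d$. This yields
$$\|F_k-g\|_\mu^2\ge\frac1{12}-4\sqrt2\;2^{-k/2}\,\nu\,\big(2^{d/2}M\big)^{1/\nu}.$$
By Lemma \ref{lem:cells}(a) we may take $\nu=d$ and $M=2^U$, which gives \eqref{eq:meansparse}. For a fully connected network, Lemma \ref{lem:cells}(b) allows $\nu=\lceil d/2\rceil\in[d/2,2d/3]$ and $M=2^{2N/d}$. Since $4\sqrt2\cdot\frac23\cdot2<8$, this gives \eqref{eq:meanfull}. The proof of Theorem \ref{thm:mean} is complete.
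\end{proof}

\section{Generalization Analysis}\label{sec:learn}

It remains to control the sample error. The argument is standard, and we include it because the weights are shared.

\subsection{Bounding the pseudo-dimension}

The pseudo-dimension of a class of functions is the VC-dimension of their subgraphs. We follow the layer-by-layer method of \cite{BHLM}. It uses the fact that $M\ge N$ polynomials of degree at most $\ell$ in $N$ variables take at most $2(2eM\ell/N)^N$ sign patterns, where a sign is either nonnegative or negative \cite[Theorem 8.3]{AB}.

\begin{lemma}\label{lem:pdim}
For $J\ge d$, the pseudo-dimension of $\HH_J$ is at most $CJ^2\log J$.
\end{lemma}

\begin{proof}
Let $N=(s+2)J+2$, and suppose that $V\ge N$ points $(x_l,t_l)$ are shattered. Fix the output index $i$. We refine a partition of the parameter space $\RR^N$ one layer at a time. Once the signs of all earlier neuron arguments are fixed at all $x_l$, the arguments in the next layer form at most $V(d+sJ)$ polynomials of degree at most $J+1$ in the parameters. We split each part according to their signs. At the end we do the same with the outputs minus $t_l$. Allowing for the $d+sJ$ choices of $i$, we get
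$$2^V\le(d+sJ)\Big[2\big(2eV(d+sJ)(J+1)/N\big)^N\Big]^{J+1}.$$
Hence $V\le CJ^2\log(VJ)$, and so $V\le CJ^2\log J$.
\end{proof}

\subsection{Deriving the separation in regression}

\begin{proof}[Proof of Corollary \ref{cor:learn}]
We use \cite[Theorem 11.5]{GKKW}. It implies that if $|y|\le1$, $m\ge2$, and $f_D$ minimizes the empirical squared error over a class $\HH$ of pseudo-dimension at most $V\ge1$, then
$$\mathbb E\,\|\pi_1f_D-f_\rho\|_\mu^2\le\frac{CV\log m}m+2\inf_{g\in\HH}\|g-f_\rho\|_\mu^2$$
with an absolute constant $C$. By Theorem \ref{thm:mean} with $k=d$ and $\epsilon=2^{-d}$, there are $J\in[d,Cd]$ and $g\in\HH_J$ with $\|g-F_d\|_{C(\BB)}\le2^{-d}$. Let $R_d$ bound the parameters of $g$. For $R\ge R_d$, the inequality above with $\HH=\HH_{J,R}$ and Lemma \ref{lem:pdim} give the first assertion. The second follows from \eqref{eq:meansparse} and \eqref{eq:meanfull} with $k=d$, $U\le d^2/4$ and $N\le d^3/16$.
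\end{proof}

\end{document}
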